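# Vertex-Private Release of an Observed Network: Sharp Rates in Fused Gromov-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic network should resemble the network that was actually observed. We determine when, and how accurately, this is possible in the fused Gromov-Wasserstein distance if the attribute and all edges of every vertex are protected and no connection function is known. A hereditary class of graphs can be released with vanishing error if and only if its VC dimension is bounded. For graphs on $n$ vertices with integer shatter exponent $d\ge2$, the optimal error under $\epsilon$-differential privacy is $(\epsilon n)^{-1/(2d-1)}$. For weighted networks and finite metric spaces of dimension $d$, it is $(\epsilon n)^{-1/(2d)}$. For uniformly $d$-dimensional networks with $d\ge2$, $(\epsilon,\delta)$-differential privacy improves the optimal error to $(\epsilon n)^{-2(d+1)/(d(3d+2))}$, and this is attained in polynomial time. All upper and lower bounds match up to logarithmic factors.

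## 1 Introduction

Networks of contacts, payments or similarities between people can rarely be published as they are. A common remedy is to publish a differentially private synthetic network. In such data the edges are often as sensitive as the vertex attributes, and they are usually what the analyst wants to study.

For attributes alone the problem is well understood. A data set of $n$ points in $[0,1]^d$, $d\ge2$, can be released with Wasserstein error of order $(\epsilon n)^{-1/d}$, which is optimal (Boedihardjo et al., 2024; He et al., 2023). Wirth, Aminian and Reinert (2025) brought this approach to networks by measuring utility in the fused Gromov-Wasserstein (FGW) distance. They privatize the attributes, draw a "true" and a synthetic graph jointly from a *public* connection function, and obtain error $(\epsilon n)^{-1/(d+1)}$. They leave open the joint protection of vertices and edges, weighted edges, and $(\epsilon,\delta)$-privacy.

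Here the input is the observed network itself. Its edges are private, it follows no assumed model, and it may have no attributes at all. We make three contributions.

First, we characterize the hereditary graph classes that can be released. If the VC dimension is bounded, a polynomial rate is possible under pure privacy. Otherwise the error stays bounded away from zero, even for $\epsilon$ a small multiple of $n$.

Second, we find the optimal exponents under pure privacy: $1/(2d)$ for weighted networks of dimension $d$, and $1/(2d-1)$ for graphs with shatter exponent $d$. The generator builds a small template of the network in rounds, each of which halves the number of unexplained vertices.

Third, we find the optimal exponent under approximate privacy for uniformly $d$-dimensional networks, namely
$$\omega=\frac{2(d+1)}{d(3d+2)}.$$
It exceeds both $1/(2d)$ and the barrier $2/(3d)$ that applies to every mechanism with concentrated privacy. The main difficulty is that the vertices have no public coordinates, so the geometry used to protect them must be learned from the private edges. To our knowledge, these are the first minimax rates for vertex-private release of an observed network in a Gromov-Wasserstein distance.

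Section 2 introduces the privacy notion, the distance and the network classes. Section 3 describes the two generators, Section 4 gives the rates, and Section 5 concludes. Related work and full proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Differential privacy at the vertex level

Let $\Omega=[0,1]^p$ with the supremum norm $|\cdot|$; $p=0$ means that there are no attributes. A *network* $G=(V,\mu,x,A)$ consists of a finite set $V$, a probability measure $\mu$ on $V$, attributes $x_u\in\Omega$, and a symmetric matrix $A\in[0,1]^{V\times V}$. Input networks have $V=[n]$ and uniform $\mu$. A *graph* has no attributes, entries in $\{0,1\}$ and zero diagonal.

Two inputs are *neighbors* if they differ only in the attribute, row and column of one vertex. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private* if
$$\mathbb P(\mathcal M(G)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(G')\in E)+\delta$$
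for all neighbors $G,G'$ and all events $E$. Privacy is required on all inputs, whatever class is used to assess utility.

We use the exponential mechanism (McSherry and Talwar, 2007). Suppose a score on a finite set $\mathcal R$ changes by at most $\Delta$ between neighbors. Sampling with weights $\exp(-\epsilon\cdot\text{score}/2\Delta)$ is $(\epsilon,0)$-private. With probability at least $1-h$, the sampled score exceeds the minimum by at most $(2\Delta/\epsilon)\log(|\mathcal R|/h)$.

### 2.2 Fused Gromov-Wasserstein distance

Fix $\alpha\in(0,1]$. For $G=(V,\mu,x,A)$ and $H=(V',\nu,y,B)$, following Vayer et al. (2020), put
$$d_{FGW}(G,H)=\min_{\pi}\Big\{(1-\alpha)\sum_{u,i}\pi_{ui}|x_u-y_i|+\alpha\sum_{u,v,i,j}\pi_{ui}\pi_{vj}|A_{uv}-B_{ij}|\Big\},$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. Gluing couplings gives the triangle inequality. The distance is at most $1$, and at most $2/n$ between neighbors. We write $d_{GW}$ for the case $\alpha=1$, so that $d_{FGW}\ge\alpha\,d_{GW}$.

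The minimax risk of a class $\mathcal C$ is
$$\mathfrak R_{\epsilon,\delta}(\mathcal C)=\inf_{\mathcal M}\ \sup_{G\in\mathcal C,\ |V|=n}\mathbb E\,d_{FGW}(G,\mathcal M(G)),$$
where the infimum is over $(\epsilon,\delta)$-private mechanisms.

### 2.3 The dimension of a network

For $q\in\{1,2\}$, define a distance between the vertices of an input by
$$\varrho_q(u,v)=\max\Big\{|x_u-x_v|,\ \Big(\frac1n\sum_w|A_{uw}-A_{vw}|^q\Big)^{1/q}\Big\}.$$
For $d,K\ge1$ we consider three classes.

- $\mathcal D_{d,K}$ (*dimension $d$*): for every $s\in(0,1]$, the vertices can be partitioned into at most $Ks^{-d}$ sets of $\varrho_1$-diameter at most $s$.
- $\mathcal U_{d,K}$ (*uniformly $d$-dimensional*): for every $s\in(0,1]$, every closed $\varrho_2$-ball of radius $s$ contains at least $ns^d/K$ vertices.
- $\mathcal V_{d,K}$ (*shatter exponent $d$*): graphs whose neighborhoods have at most $K|S|^d$ distinct traces on every nonempty vertex set $S$.

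A maximal separated set shows that $\mathcal U_{d,K}\subset\mathcal D_{d,4^dK}$.

We also use the packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14). Suppose a set system on $b$ points has at most $K|S|^d$ traces on every nonempty $S$, with $d>1$. Then any subfamily with pairwise Hamming distances at least $\Delta\in[1,b]$ has $O((b/\Delta)^d)$ members. In particular, $\mathcal V_{d,K}\subset\mathcal D_{d,K'}$ for some $K'=K'(d,K)$.

**Example 2.1.** Let $A_{uv}=\kappa(\zeta_u,\zeta_v)$ for an unknown Lipschitz function $\kappa$ and arbitrary positions $\zeta_u\in[0,1]^d$, observed or latent. This network has dimension $d$, and it is uniformly $d$-dimensional if the positions are evenly spread. The distance matrix of a finite metric space of diameter at most $1$ with covering numbers $O(s^{-d})$ also has dimension $d$. Geometric graphs on arbitrary points of $\mathbb R^d$ have shatter exponent $d$.

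Throughout, $c,C>0$ depend only on $d,K,p,\alpha$. Unless stated otherwise, $\epsilon\le1$ and $\epsilon n$ exceeds a sufficiently large such constant.

## 3 Private synthetic network generation

### 3.1 A generator with pure privacy

Let $\mathcal C$ be $\mathcal D_{d,K}$ with $\gamma=2d$, or $\mathcal V_{d,K}$ with $d\ge2$ and $\gamma=2d-1$. Choose $K'$ with $\mathcal C\subset\mathcal D_{d,K'}$. For a large constant $C_1$, put
$$h=\Big(\frac{C_1\log^2(\epsilon n)}{\epsilon n}\Big)^{1/\gamma},\qquad k=\lfloor K'h^{-d}\rfloor,\qquad J=\lceil\log_2(1/h)\rceil.$$
Let $Q$ consist of the multiples of $1/\lceil1/h\rceil$ in $[0,1]$; for graphs take $Q=\{0,1\}$. Write $[\cdot]_Q$ for rounding to $Q$.

Given a matrix $B$ and $b\ge0$, let $\mathrm{del}_b(G,B)$ be the least number of vertices to delete so that the remaining set $U$ has a map $\phi$ to the indices of $B$ with
$$\sum_{u,v\in U}|A_{uv}-B_{\phi(u)\phi(v)}|\le bn^2 .$$

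For $t\in\{0\}\cup[h,1]$, put $a=\lfloor K'(t/h)^d\rfloor\le k$. A *pattern* is an $a\times(k+a)$ matrix $([A_{u_iv_j}]_Q)$, where $A$ belongs to some network in $\mathcal C$ and the vertices $u_i,v_j$ need not be distinct. Let $\mathcal R_t(B)$ be the set of symmetric $(k+a)\times(k+a)$ matrices over $Q$ such that, off the diagonal,

- the upper left $k\times k$ block equals $(B_{f(i)f(j)})$ for some map $f$, and
- the last $a$ rows agree with a pattern.

> **Algorithm 1: Private template refinement**
>
> **Input:** a network $G$ and $\epsilon$.
>
> **Initialize.** Let $B_0$ be the $1\times1$ zero matrix and $\epsilon'=\epsilon/(J+1)$.
>
> **Refine.** For $j=0,\dots,J-1$, select $B_{j+1}\in\mathcal R_{2^{-j}}(B_j)$ by the exponential mechanism with budget $\epsilon'$, score $\mathrm{del}_{5(j+1)h}(G,\cdot)$ and $\Delta=1$.
>
> **Choose masses and attributes.** Consider all networks on $[k]$ with matrix in $\mathcal R_0(B_J)$, attributes in $Q^p$, and masses that are multiples of $1/\lceil k/h\rceil$. Select one by the exponential mechanism with budget $\epsilon'$, score $d_{FGW}(G,\cdot)$ and $\Delta=2/n$.
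>
> **Output:** the selected network.

For graphs, duplicating vertices turns the output into a graph on $n$ vertices, at an extra cost $O(k/n)=O(h)$.

### 3.2 A generator with approximate privacy

Let $d\ge2$ and $\delta\in(0,1)$. For a large constant $C_0$, put
$$\Lambda=\lceil C_0\log(n/\delta)\rceil,\quad m=\lfloor\epsilon n/2\rfloor,\quad r=(\Lambda^7/m)^{1/d},\quad h=\Lambda^4m^{-\omega},\quad m_0=\lceil mh^d\rceil .$$
Then $r\le h$. Let $\|\cdot\|$ be the $\ell_1$ norm on $\mathbb R^{p+\Lambda}$, and let $\varphi$ be the probability density proportional to $\exp(-\|y\|/(\Lambda^5r))$. To *stop* means to output a fixed one-vertex network. The algorithm also stops if $h>1$, or if $U$ or $\mathcal Y$ below is empty.

> **Algorithm 2: Sketch, resample and smooth**
>
> **Input:** a network $G$, $\epsilon$ and $\delta$.
>
> 1. **Subsample.** Keep the network induced on a uniformly random ordered sample $V$ of $m$ distinct vertices. Let $\varrho$ be its distance $\varrho_2$.
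> 2. **Test.** For integers $\ell\ge0$, let $U_\ell$ be the set of $u\in V$ for which at least $2\Lambda^6-\ell$ vertices $v\in V$ satisfy $\varrho(u,v)^2\le r^2+\ell/m$. Let $D=\min_\ell(\ell+m-|U_\ell|)$. Stop if $D+\mathrm{Lap}(20)>\Lambda/2$. Otherwise put $U=U_\Lambda$.
> 3. **Sketch.** With independent $g_w,\xi_u\sim N(0,I_\Lambda)$, give each $u\in U$ the secret position
> $$z_u=\Big(x_u,\ m^{-1/2}\sum_{w\in U}A_{uw}g_w+\Lambda^3r\,\xi_u\Big).$$
> 4. **Create vertices.** Draw a Poisson process $\mathcal Y$ with intensity $\sum_{u\in U}\varphi(\cdot-z_u)$.
> 5. **Create groups.** By a fixed rule that uses only $\mathcal Y$, choose a maximal subset with pairwise distances greater than $\Lambda^7h$, and assign each point to its nearest chosen point. Split each class into as few groups of size at most $m_0$ as possible. Call the groups $\mathcal Y_1,\dots,\mathcal Y_k$.
> 6. **Create edges.** For $u\in U$ put
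> $$P_y(u)=\frac{\varphi(y-z_u)}{\sum_{w\in U}\varphi(y-z_w)},\qquad \Gamma_{ua}=\sum_{y\in\mathcal Y_a}P_y(u).$$
> With $A$ restricted to $U$, compute $T=\Gamma^\top A\Gamma+\Lambda^{10}r\sqrt{mm_0}\,Z$. Here $Z$ is symmetric, with independent standard normal entries on and above the diagonal.
>
> **Output:** the network on $\mathcal Y$ with uniform masses. The attribute of $y$ is its first $p$ coordinates, clipped to $\Omega$. The weight between $\mathcal Y_a$ and $\mathcal Y_b$ is $T_{ab}/(|\mathcal Y_a||\mathcal Y_b|)$, clipped to $[0,1]$.

The expected number of arithmetic operations and random draws is polynomial in $n$ and $\log(1/\delta)$.

**Theorem 3.1.** *Algorithm 1 is $(\epsilon,0)$-private, and Algorithm 2 is $(\epsilon,\delta)$-private.*

**Sketch of the proof of Theorem 3.1.** The first claim follows by composition. For the second, the test ensures that every retained vertex has many others with almost the same row. These hide its contribution to the covariance of the sketch and to the Poisson intensity. In Step 6, deleting a vertex transfers its weight to vertices with similar rows, which reduces the sensitivity by a factor of about $r$. Details are in Appendix B.

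## 4 Theoretical guarantees on utility

The upper bounds below hold for every $K\ge1$. The lower bounds hold for $K\ge K_0(d)$. Full proofs are in Appendix C.

### 4.1 Accuracy under pure privacy

**Theorem 4.1.** *(a) For real $d\ge1$ and $\mathcal C\in\{\mathcal D_{d,K},\mathcal U_{d,K}\}$,*
$$c\,(\epsilon n)^{-\frac1{2d}}\le\mathfrak R_{\epsilon,0}(\mathcal C)\le C(\epsilon n)^{-\frac1{2d}}\log^2(\epsilon n).$$
*(b) For integers $d\ge2$,*
$$c\,(\epsilon n)^{-\frac1{2d-1}}\le\mathfrak R_{\epsilon,0}(\mathcal V_{d,K})\le C(\epsilon n)^{-\frac1{2d-1}}\log^2(\epsilon n).$$
*Algorithm 1 attains the upper bounds.*

**Sketch of the proof of Theorem 4.1.** If a fraction $t$ of the vertices is unexplained, their rows are needed only to precision $h/t$. Describing them takes about $th^{-\gamma}$ bits, so one round halves $t$ as soon as $\epsilon n$ exceeds $h^{-\gamma}$ by a logarithmic factor. For the lower bounds we construct networks that carry $h^{-\gamma}$ bits under every alignment of their vertices. A private output carries $O(\epsilon n)$ bits.

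### 4.2 The graph classes that can be released

A graph class is *hereditary* if it is closed under isomorphism and induced subgraphs. Its VC dimension is the supremum of the VC dimensions of the neighborhood systems of its members.

**Theorem 4.2.** *Let $\mathcal C$ be a hereditary class of graphs.*

*(a) If its VC dimension is at most $d$, where $d\ge2$, then $\mathfrak R_{\epsilon,0}(\mathcal C)\le C(\epsilon n)^{-1/(2d-1)}\log^2(\epsilon n)$.*

*(b) If its VC dimension is infinite, then $\mathfrak R_{\epsilon,\delta}(\mathcal C)\ge\alpha/512$ for all large $n$, all $\epsilon\le cn$ and all $\delta\le c$.*

The hard instance in (b) is a uniformly random bipartite pattern, whose connection function is public. A small FGW distance to such a graph is therefore possible when the two graphs are sampled jointly, as in Wirth et al. (2025), and impossible when the realized edges are private input.

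### 4.3 Accuracy under approximate privacy

**Theorem 4.3.** *For real $d\ge2$ and $0<\delta\le n^{-2}$,*
$$c\,(\epsilon n)^{-\frac{2(d+1)}{d(3d+2)}}\le\mathfrak R_{\epsilon,\delta}(\mathcal U_{d,K})\le C(\epsilon n)^{-\frac{2(d+1)}{d(3d+2)}}\log^C(n/\delta).$$
*Algorithm 2 attains the upper bound.*

**Sketch of the proof of Theorem 4.3.** Ignore logarithms. Algorithm 2 has $k\approx h^{-d}$ groups, bias $h$, and noise $rk^{3/2}/m$ per weight, where $r\approx m^{-1/d}$. Balancing gives $h=m^{-\omega}$. For the lower bound we perturb each row independently by $r$, as much as the dimension allows. A fingerprinting argument bounds the Fisher information of the output, and a log-Sobolev inequality turns this into a bound on mutual information. The latter does not depend on how the output is aligned with the input.

### 4.4 Comparison of the rates

| Private input | Privacy | Exponent of $1/(\epsilon n)$ | $d=2$ | $d=3$ |
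|---|---|---|---|---|
| Attributes only (known) | pure | $1/d$ | $1/2$ | $1/3$ |
| $\mathcal D_{d,K}$ or $\mathcal U_{d,K}$ | pure | $1/(2d)$ | $1/4$ | $1/6$ |
| $\mathcal U_{d,K}$ | approximate | $\omega$ | $3/8$ | $8/33$ |
| $\mathcal V_{d,K}$ | pure | $1/(2d-1)$ | $1/3$ | $1/5$ |

*Table 1: Optimal exponents.*

**Remark 4.4.** The lower bounds for weighted networks hold already for finite metric spaces, with repeated points allowed. For integer $d$ they also hold when $A_{uv}=\kappa(x_u,x_v)$, the attributes $x_u\in[0,1]^d$ are public, and only the Lipschitz function $\kappa$ is unknown. Thus knowing the positions does not improve the exponents.

**Remark 4.5.** Every mechanism with $\epsilon^2$-zero-concentrated privacy (Bun and Steinke, 2016) has risk at least $c(\epsilon n)^{-2/(3d)}$ on $\mathcal U_{d,K}$. Since $2/(3d)<\omega$, Gaussian noise calibrated to global sensitivity cannot attain the rate of Theorem 4.3.

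## 5 Conclusion and Future Work

Bounded VC dimension decides whether a hereditary class can be released under vertex privacy. For low-dimensional networks we obtained the optimal exponents, and found a polynomial gap between pure and approximate privacy.

Several questions remain. Algorithm 1 takes exponential time. We have not determined the approximate-privacy rate on all of $\mathcal D_{d,K}$ or on $\mathcal V_{d,K}$. Finally, FGW on adjacency matrices uses the dense normalization, in which every sparse graph is close to the empty graph. Sparse graphs need a different loss.

## A Further related work

**Private networks and measures.** Borgs et al. (2015, 2018) and Chen et al. (2024) estimate the graphon behind a random graph under vertex privacy. Liu et al. (2025) release networks from latent space models. Those guarantees assume a generating model, whereas ours concern the given network. He (2026) obtains intrinsic-dimension rates for points in a public metric space. In our problem the metric is itself private.

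**VC dimension.** Small homogeneous partitions of graphs of bounded VC dimension are studied by Lovász and Szegedy (2010). Counting such graphs, and using subgraphs of biclique-free graphs for lower bounds, goes back to Alon et al. (2011, 2016).

**Techniques.** The deletion score is in the spirit of inverse sensitivity (Asi and Duchi, 2020). Our test combines propose-test-release (Dwork and Lei, 2009), the "friends" of Tsfadia et al. (2022), and a ladder of thresholds as in Brown et al. (2023). Privacy of Gaussian sketches originates with Blocki et al. (2012), and our secret positions play the role of a jointly private output (Kearns et al., 2014). Amplification by sampling induced subgraphs appears in Dwork and Tankala (2025). The Fisher information bound follows the fingerprinting and score attack method (Bun et al., 2014; Cai et al., 2023, 2024). Passing to mutual information by a log-Sobolev inequality is an idea of Aras et al. (2019).

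## B Proofs and details of Section 3

**Proof of Theorem 3.1.** The score $\mathrm{del}_b$ changes by at most $1$ between neighbors, since the altered vertex can be deleted as well. Composition gives the claim for Algorithm 1.

Consider Algorithm 2. We may assume $r\le h\le1$. Then $m\ge\Lambda^7$ and $\Lambda^7/m=r^d\le r^2$.

Call a probability *negligible* if it is at most $Cn^Ce^{-c\Lambda}$, with $c,C$ independent of $C_0$. We take $C_0$ so large that $\Lambda$ exceeds every fixed constant below, and that the negligible terms total at most $\min(\delta,1/n)$. Write $P\approx_tP'$ if $P(E)\le e^tP'(E)$ and $P'(E)\le e^tP(E)$ for all events $E$, up to a negligible additive term. These relations survive post-processing, and the indices add along a chain.

*Step 1: Subsampling.* It suffices to show that lines 2–6 of the algorithm are $(1,\delta)$-private on networks with $m$ vertices. To see this, let $G,G'$ differ at $v_0$, with output laws $P,P'$. Let $P_0$ be their common output law given that $v_0$ is not sampled, and $P_1,P_1'$ the laws given that it is.

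Replacing $v_0$ in the sample by a uniform unsampled vertex changes one vertex of the sampled network. Hence
$$P_1(E)\le e\min\{P_0(E),P_1'(E)\}+\delta\le P_1'(E)+(e-1)P'(E)+\delta .$$
Therefore $P(E)\le(1+(e-1)m/n)P'(E)+\delta\le e^\epsilon P'(E)+\delta$.

From now on, $G,G'$ are networks on $V$, with $|V|=m$, that differ at $v_0$.

*Step 2: The test.* For $u,v\ne v_0$, the value $\varrho(u,v)^2$ changes by at most $1/m$. Thus $U_\ell\setminus\{v_0\}\subset U'_{\ell+1}$, and by symmetry $|D-D'|\le2$. The test is therefore $(0.1,0)$-private.

If $\max(D,D')>\Lambda$, both runs stop except with negligible probability. So assume $D,D'\le\Lambda$. The sets $U_\ell$ increase with $\ell$, so $U$ and $U'$ each miss at most $\Lambda$ vertices. Put
$$W=(U\cap U')\setminus\{v_0\},\qquad S=U\setminus W .$$
Then $|S|\le2\Lambda$ and $|V\setminus W|\le2\Lambda+1$. Consequently, every $v\in U$ has a set $F_v\subset W$ with
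$$|F_v|\ge\Lambda^6,\qquad \varrho(v,w)\le2r\quad\text{for all }w\in F_v.\tag{1}$$

Let $\Phi(U,z)$ be the output of lines 4–6, run on the vertex set $U$ with positions $z$. Let $z^W$ be the sketch of line 3 with $W$ in place of $U$, all parameters unchanged. We will show
$$\Phi(U,z)\approx_{0.2}\Phi(W,z|_W)\approx_{0.1}\Phi(W,z^W).\tag{2}$$
The last law depends only on the network induced on $W$, which is the same for $G$ and $G'$. Applying (2) to both inputs and including the test gives the total index $0.7\le1$.

*Step 3: The sketch.* The attribute coordinates of $z|_W$ and $z^W$ agree. The other $\Lambda$ coordinates are independent centered Gaussian vectors in $\mathbb R^W$, with covariances $\Sigma_U$ and $\Sigma_W$ respectively, where
$$\Sigma_X=\Lambda^6r^2I+\frac1m\sum_{w\in X}a_wa_w^\top,\qquad a_w=(A_{uw})_{u\in W}.$$
For $v\in S$, let $\bar a$ be the mean of $a_w$ over $F_v$. By (1), $\Sigma_W\succeq(\Lambda^6/m)\bar a\bar a^\top$ and $\|a_v-\bar a\|_2^2\le4r^2m$. Hence
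$$\tfrac1m a_v^\top\Sigma_W^{-1}a_v\le2\Lambda^{-6}+8\Lambda^{-6}.$$
So the eigenvalues $t_i\ge0$ of $\Sigma_W^{-1/2}(\Sigma_U-\Sigma_W)\Sigma_W^{-1/2}$ sum to at most $20\Lambda^{-5}$.

In whitened eigencoordinates $w_{ij}$, the log-likelihood ratio is
$$\frac12\sum_{j\le\Lambda}\sum_i\Big(\frac{t_i}{1+t_i}w_{ij}^2-\log(1+t_i)\Big).$$
Under either law, all $w_{ij}^2\le\Lambda$ except with negligible probability. The log-ratio is then at most $10\Lambda^{-3}\le0.1$ in absolute value. This proves the second relation in (2).

We also need the geometry of the sketch. For $u\ne v$, the last $\Lambda$ coordinates of $z_u-z_v$ are independent centered normals with variance
$$\frac1m\sum_{w\in U}(A_{uw}-A_{vw})^2+2\Lambda^6r^2.$$
The second term exceeds the contribution, at most $\Lambda/m$, of the columns outside $U$. A sum of $\Lambda$ absolute standard normals lies in $[\Lambda/2,\Lambda]$ except with negligible probability. With the same proviso, therefore,
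$$\varrho(u,v)\le\|z_u-z_v\|\le2\Lambda\varrho(u,v)+2\Lambda^4r\qquad\text{for all }u,v\in U.\tag{3}$$
It remains to prove the first relation in (2) for a fixed $z$ satisfying (3).

*Step 4: The vertex process.* Let $\lambda_X=\sum_{u\in X}\varphi(\cdot-z_u)$ and $f=\lambda_S/\lambda_W$. By (1) and (3), $\|z_v-z_w\|\le\Lambda^5r$ for $w\in F_v$. Thus $\varphi(\cdot-z_v)\le e\,\varphi(\cdot-z_w)$, and
$$f\le6\Lambda^{-5},\qquad\int f^2\lambda_W\le\|f\|_\infty|S|\le12\Lambda^{-4}.$$
Let $\mathcal L$ be the likelihood ratio of the Poisson processes with intensities $\lambda_U$ and $\lambda_W$. For $1\le|a|\le\Lambda+1$, the exponential formula gives
$$\mathbb E_W\mathcal L^a=\exp\int\big((1+f)^a-1-af\big)\lambda_W\le\exp(Ca^2\Lambda^{-4})\le2 .$$
By Markov's inequality, $\mathbb P_U(\mathcal L>e^{0.1})$ and $\mathbb P_W(\mathcal L<e^{-0.1})$ are at most $2e^{-0.1\Lambda}$. So the two processes are related by $\approx_{0.1}$.

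We may generate $\mathcal Y$ by letting each $u\in U$ emit $\mathrm{Poi}(1)$ points. Write $o(y)$ for the origin of $y$, and put $R=4\Lambda^6r$. Except with negligible probability, for all $y$ and $u$,
$$\frac m2\le|\mathcal Y|\le2m,\qquad|o^{-1}(u)|\le\Lambda,\qquad\|y-z_{o(y)}\|\le R,\qquad\sum_{y\in\mathcal Y}P_y(u)\le\Lambda.\tag{4}$$
The first three are Poisson and Gamma tail bounds. For the last, $\int P_y(u)\lambda_U(y)\,dy=1$, so $\mathbb E\exp\sum_yP_y(u)\le e^{e-1}$. The third bound also gives
$$P_y\{u:\|z_u-y\|>2R\}\le me^{-4\Lambda}.\tag{5}$$

*Step 5: The edge weights.* Fix $\mathcal Y$ satisfying (4). The run on $W$ uses the same groups, with $P_y$ replaced by $P_y'=P_y(\cdot\mid W)$. Let $\Gamma'$ be the resulting matrix, extended by zero on $S$. Since $P_y(S)\le f(y)\le1/2$, we have $P_y'\le2P_y$.

Both $\Gamma$ and $\Gamma'$ are nonnegative, with column sums at most $m_0$ and row sums at most $2\Lambda$. Their operator norms are therefore at most $\sqrt{2\Lambda m_0}$.

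Next, $P_y-P_y'=\sum_{v\in S}P_y(v)(e_v-P_y')$. Using (3), (5) and $\varrho\le1$,
$$\|A(P_y-P_y')\|_2\le\sqrt m\sum_{v\in S,\,w\in W}P_y(v)P_y'(w)\varrho(v,w)\le\sqrt m\,\big(4RP_y(S)+3me^{-4\Lambda}\big).$$
Summing over $y$ and using (4) gives $\|A(\Gamma-\Gamma')\|_F\le33\Lambda^8r\sqrt m$. Hence
$$\|\Gamma^\top A\Gamma-\Gamma'^\top A\Gamma'\|_F\le2\sqrt{2\Lambda m_0}\,\|A(\Gamma-\Gamma')\|_F\le\Lambda^9r\sqrt{mm_0}.$$
The standard deviation of the noise is $\Lambda$ times this bound. The two laws of $T$ given $\mathcal Y$ are thus related by $\approx_{0.1}$. First replacing $\Gamma$ by $\Gamma'$, and then $\lambda_U$ by $\lambda_W$, proves the first relation in (2). ∎

## C Proofs and details of Section 4

For independent pairs of random vertices $(u,u')$ and $(v,v')$, we repeatedly use
$$\mathbb E|A_{uv}-A_{u'v'}|\le\mathbb E|A_{uv}-A_{u'v}|+\mathbb E|A_{vu'}-A_{v'u'}|.\tag{6}$$

### C.1 Upper bounds under pure privacy

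**Lemma C.1.** *Let $G\in\mathcal C$, let $B$ be a symmetric matrix over $Q$, and let $t\in\{0\}\cup[h,1]$. If $\mathrm{del}_b(G,B)\le tn$, then $\mathrm{del}_{b+5h}(G,B')=0$ for some $B'\in\mathcal R_t(B)$. If $t=0$, the fibers of the witnessing map have $\varrho_1$-diameter at most $h$.*

*Proof.* Take $U$ and $\phi$ witnessing the assumption. Partition $U$ into cells $P_1,\dots,P_k$ of diameter at most $h$. Partition its complement into cells $P_{k+1},\dots,P_{k+a}$ of diameter at most $h/t$. Empty cells contribute no cost and receive arbitrary representatives and indices.

Choose independent uniform $w_i,w_i'\in P_i$. Put $\bar A_{ij}=A_{w_iw_j}$ for $i\ne j$, and $\bar A_{ii}=A_{w_iw_i'}$. Define $B'_{ij}=B_{\phi(w_i)\phi(w_j)}$ for distinct $i,j\le k$, and $B'_{ij}=[\bar A_{ij}]_Q$ otherwise. Then $B'\in\mathcal R_t(B)$.

Map each vertex to its cell. Let $u$ be uniform and $u'$ uniform in the cell of $u$. Then $u'$ is uniform, and $\mathbb E\varrho_1(u,u')\le2h$ because the coarse cells have total mass at most $t$. By (6), the expected mean absolute difference between $A$ and $\bar A$ is at most $4h$.

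Between $\bar A$ and $B'$, the pairs of distinct cells inside $U$ contribute at most $b$ in expectation. Rounding contributes at most $h$. So some choice of representatives has total cost at most $b+5h$. ∎

**Lemma C.2.** *If $B$ has at most $2k$ rows, then $\log|\mathcal R_0(B)|\le Ck\log(1/h)$, and $\log|\mathcal R_t(B)|\le Cth^{-\gamma}\log(1/h)$ for $t\in[h,1]$.*

*Proof.* The map $f$ and the diagonal take $O(k\log(1/h))$ bits. This proves the first claim. For $t\ge h$ we have $a\ge1$, so this cost is absorbed by the following bounds on the patterns.

For $\mathcal D_{d,K}$, a pattern takes $O(ka\log(1/h))$ bits, and $ka\le Ct^dh^{-2d}\le Cth^{-2d}$.

For $\mathcal V_{d,K}$, the rows of a pattern form a set system on at most $2k$ points with the same bound on traces. Order the rows so that each is as far as possible from the set of earlier ones. By the packing lemma, row $i\ge2$ is within Hamming distance $Cki^{-1/d}$ of an earlier row. Encode the order, the first row, and for each later row that earlier row and the differing positions. This takes $O(ka^{1-1/d}\log(1/h))$ bits. Finally, $ka^{1-1/d}\le Ct^{d-1}h^{-(2d-1)}\le Cth^{-(2d-1)}$, since $d\ge2$. ∎

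**Proof of the upper bounds in Theorems 4.1 and 4.2.** We show by induction that $\mathrm{del}_{5jh}(G,B_j)\le2^{-j}n$, except with probability $jh$. This is trivial for $j=0$. In round $j$, Lemma C.1 provides a candidate with score zero. By Lemma C.2, with probability at least $1-h$ the selected score is at most
$$C\,2^{-j}h^{-\gamma}\log^2(1/h)/\epsilon\le2^{-j-1}n,$$
provided $C_1$ is large.

Suppose all rounds succeed. At most $hn$ vertices are deleted at the end, and mapping them arbitrarily gives $\mathrm{del}_{5Jh+2h}(G,B_J)=0$. Apply Lemma C.1 with $t=0$. Give each cell its rounded mass and the rounded attribute of one member. This produces a final candidate within FGW distance $CJh$ of $G$.

There are $\exp(O(k\log(1/h)))$ final candidates, and $\gamma\ge d+1$. With probability at least $1-h$, the last selection therefore loses at most $Ck\log^2(1/h)/(\epsilon n)\le Ch$. Including the failure probabilities, the expected error is
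$$O(Jh)=O\big((\epsilon n)^{-1/\gamma}\log^2(\epsilon n)\big).$$
The class $\mathcal U_{d,K}$ is covered by its inclusion in $\mathcal D_{d,4^dK}$. By the Sauer-Shelah lemma, a class of VC dimension at most $d$ lies in $\mathcal V_{d,2}$, which gives Theorem 4.2(a). ∎

### C.2 The upper bound under approximate privacy

Let $G\in\mathcal U_{d,K}$, with distance $\varrho_2$ and uniform measure $\mu$. The bound is trivial if $h>1$, so assume $h\le1$. Since the loss is at most $1$, we may discard negligible events.

*Step 1: The test passes.* Extend $\varrho$ to all $u,v\in[n]$ by using the sampled columns. Chernoff bounds hold for sampling without replacement. Outside a negligible event they give
$$\varrho(u,v)^2\le2\varrho_2(u,v)^2+\Lambda/m\le2\varrho_2(u,v)^2+r^2/2\qquad\text{for all }u,v.\tag{7}$$
They also show that every $\varrho_2$-ball of radius $r/2$ contains at least $2\Lambda^6$ sampled vertices, since the mean is at least $\Lambda^7/(2^dK)$. Hence $U_0=V$ and $D=0$. We may therefore analyze the run in which the test is skipped and $U=V$, and assume (3) and (4).

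*Step 2: Resampling.* Let $\nu$ be the empirical law of the origins $o(y)$, and let $G_\nu$ be $G$ with masses $\nu$. By (4), $\nu\le2\Lambda/m$ pointwise on $V$. Then (6) and (7) give
$$d_{FGW}(G,G_\nu)\le C\Lambda\,(W_1(\mu,\nu)+r),$$
where $W_1$ is the Wasserstein distance for $\varrho_2$.

For each $j\ge0$ with $2^{-j}\ge r$, take a maximal set with pairwise $\varrho_2$-distances greater than $2^{-j}$. It has at most $C2^{jd}$ points. Assign each vertex to the finest of these nets, and each net to the next coarser one, by nearest points. This gives nested partitions $\mathcal P_j$ whose cells have diameter at most $4\cdot2^{-j}$.

Given $|\mathcal Y|\ge m/2$, the mass $\nu(P)$ of a cell has mean $\mu(P)$ and variance at most $3\mu(P)/m$. Match mass within cells from fine to coarse, as in Weed and Bach (2019). By Cauchy-Schwarz and $d\ge2$, under this conditioning,
$$\mathbb EW_1(\mu,\nu)\le Cr+C\sum_j2^{-j}\sum_{P\in\mathcal P_j}\mathbb E|\mu(P)-\nu(P)|\le Cr+C\sum_j2^{-j}\sqrt{2^{jd}/m}\le C\Lambda r .$$

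*Step 3: The number of groups.* By (3), (4), (7) and $r\le h$, the points chosen in line 5 have origins at pairwise $\varrho_2$-distance greater than $2h$. So there are at most $Kh^{-d}$ of them, and
$$k\le Kh^{-d}+2m/m_0\le Ch^{-d}.$$

*Step 4: Bias and noise.* Compare the output with $G_\nu$ by coupling $y$ to $o(y)$. Clipping only reduces errors. The attribute cost is at most $R$.

Let $y$ be uniform in $\mathcal Y$ and $\tilde y$ uniform in its group. Put $u=o(y)$, draw $u'\sim P_{\tilde y}$, and let $(v,v')$ be an independent copy of $(u,u')$. Without noise, Jensen's inequality bounds the edge cost by $\mathbb E|A_{uv}-A_{u'v'}|$. By (4), the laws of $u$ and $u'$ are at most $2\Lambda/m$ pointwise. Thus (6), (3) and (5) bound this cost by
$$4\Lambda\,\mathbb E\varrho(u,u')\le4\Lambda\,(3R+2\Lambda^7h+me^{-4\Lambda})\le C\Lambda^8h .$$
The noise adds, in expectation, at most
$$\frac{4k^2}{m^2}\,\Lambda^{10}r\sqrt{mm_0}\le C\Lambda^{10}\,\frac{r\,h^{-3d/2}}{m}\le\Lambda^Cm^{-\omega},$$
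because $\omega(1+3d/2)=1+1/d$. Adding the terms proves the upper bound in Theorem 4.3. ∎

### C.3 From information to FGW error

**Lemma C.3.** *Let $E\subset[k]^2$, and let $\theta=(\theta_e)_{e\in E}$ have independent entries, uniform on $[0,h]$ or on $\{0,h\}$. Let $G_\theta$ be a network with at most $N$ distinct rows, where $N\ge3$ and $|E|\ge256k\log N$. Suppose it has fixed disjoint vertex sets $V_a,V_b'$, $a,b\in[k]$, each of mass at least $1/(4k)$. Suppose also that for a fixed $c_0$ and all $(a,b)\in E$, its weight on $V_a\times V_b'$ is $c_0+\theta_{ab}$. Then every random network $H$ with $I(\theta;H)\le|E|/256$ satisfies*
$$\mathbb E\,d_{GW}(G_\theta,H)\ge\frac{h|E|}{512k^2}.$$

*Proof.* Put $\eta=h|E|/(256k^2)$. For a fixed $H$, let $\mathcal B_H=\{\theta:d_{GW}(G_\theta,H)\le\eta\}$. If this set is nonempty, fix $\theta^0$ in it, and let $A^0$ be the matrix of $G_{\theta^0}$.

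For $\theta\in\mathcal B_H$, some coupling of $G_\theta$ and $G_{\theta^0}$ has cost at most $2\eta$. Draw $\phi(a)$ and $\psi(b)$ independently from this coupling, conditioned on $V_a$ and on $V_b'$. Averaging shows that some maps $\phi,\psi$ satisfy
$$\sum_{(a,b)\in E}|c_0+\theta_{ab}-A^0_{\phi(a)\psi(b)}|\le32k^2\eta=h|E|/8 .$$
For fixed maps, the summands are independent. Each has mean at least $h/4$ and ranges over an interval of length at most $h$. By Hoeffding's inequality, the displayed event has probability at most $e^{-|E|/32}$.

Up to identical rows there are at most $N^{2k}$ pairs of maps. Hence $\mathbb P(\theta\in\mathcal B_H)\le e^{-|E|/64}$ for every fixed $H$. For random $H$, Fano's inequality gives
$$\mathbb P(\theta\in\mathcal B_H)\le\frac{I(\theta;H)+\log2}{|E|/64}\le\frac12,$$
so the expected distance is at least $\eta/2$. ∎

### C.4 Lower bounds for graphs

**Proof of the lower bound in Theorem 4.1(b).** Let $q$ be prime and $k=q^d$. Join $a$ and $b$ in two copies of $\mathbb F_{q^d}$ if $a+b$ has norm $1$ over $\mathbb F_q$. The edge set $E$ has size $q^d(q^d-1)/(q-1)\ge k^{2-1/d}$. Any $d$ vertices on one side have at most $d!$ common neighbors (Kollár et al., 1996).

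Let $\theta\in\{0,1\}^E$ select a uniformly random subgraph. Replace its $N=2k$ vertices by classes of twins of almost equal size, obtaining a graph $G_\theta$ on $n$ vertices.

On any nonempty $S$, at most $d|S|^d$ traces meet fewer than $d$ classes. At most $d!\binom{|S|}{d}\le|S|^d$ traces meet $d$ classes or more. Thus $G_\theta\in\mathcal V_{d,d+1}$.

Under $(\epsilon,0)$-privacy, any two output laws have likelihood ratio at most $e^{\epsilon n}$, so $I(\theta;H)\le\epsilon n$. Take the least prime with $q^{2d-1}\ge256\epsilon n$. Then $q\le C(\epsilon n)^{1/(2d-1)}$ and $2k\le n$. Lemma C.3 gives error at least $c/q$. ∎

**Proof of Theorem 4.2(b).** A hereditary class of infinite VC dimension contains all bipartite graphs, all co-bipartite graphs, or all split graphs (Bousquet et al., 2015, Theorem 3.3). That result uses closed neighborhoods. This changes the number of traces on $S$ by at most $|S|$, so it does not affect finiteness of the VC dimension.

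We can therefore fix two sides of size $k=\lfloor n/2\rfloor$, each complete or empty, and put an arbitrary $\theta\in\{0,1\}^{k\times k}$ between them. A spare vertex joins one side and has no edges to the other. Let $\theta$ be uniform. Its rows are independent, so
$$I(\theta;H)\le\sum_aI(\theta_a;H\mid\theta_{-a}).\tag{8}$$

Fix $\theta_{-a}$. Let $P_x$ be the output law when $\theta_a=x$, and let $\bar P$ be the average of these laws. By privacy, the event $\{dP_x/dP_0>2e^\epsilon\}$ has $P_x$-probability at most $2\delta$. The density of $P_x$ with respect to $(P_0+\bar P)/2$ is at most $4e^\epsilon$ off this event, and at most $2^{k+1}$ everywhere.

Mutual information is at most the mean divergence from any reference law. So each term in (8) is at most $\epsilon+\log4+2\delta(k+1)$. For small $c$ and large $n$, this is at most $k/256$. Apply Lemma C.3 with $E=[k]^2$, $h=1$ and $N=n$. ∎

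### C.5 Lower bounds for weighted networks

*The construction.* Let $q=\lfloor d\rfloor$ and $\beta=q/d\le1$. For integers $g,f\ge1$, consider the *sites*
$$y=\frac{2a+i/f}{2g}\in[0,1]^q,\qquad a\in\{0,\dots,g-1\}^q,\quad i\in\{0,\dots,f-1\}^q .$$
They form $k=g^q$ groups, indexed by $a$, of $M=f^q$ sites each. Take a left and a right copy, giving $N=2kM$ sites; our choices below ensure $N\le n$. Place $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ vertices at each site. Every group then has mass at least $1/(4k)$. Put
$$h=\tfrac18(2g)^{-\beta}\asymp k^{-1/d},\qquad r=hM^{-1/d}.$$

Between sites $y,y'$ on the same side, the weight is $\frac12|y-y'|^\beta$. Between a left site $i$ in group $a$ and any right site in group $b$, it is $\frac34+Z_{ib}$, where
$$Z_{ib}=\theta_{ab}+r\xi_{ib},\qquad\theta_{ab}\in[0,h],\quad\xi_{ib}\in[-1,1].$$
Call this network $G_{\theta,\xi}$, and put $G_\theta=G_{\theta,0}$. All attributes are zero.

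The weights form a pseudometric. Within a side they are at most $1/2$, and across they lie in $[1/2,1]$. Distinct sites of one group are at distance at least $4r$, and their cross weights differ by at most $2r$. Sites in different groups of one side are at distance at least $4h$, and their cross weights differ by at most $3h$.

In particular, $\varrho_2(u,v)\le A_{uv}$. For $t\le1$, each coordinate of a site is within $t$ of at least $ctgf$ of the $gf$ possible coordinate values. Taking $t=s^{1/\beta}$ shows that every ball of radius $s$ has mass at least $cs^d$, with $c$ depending only on $d$. So for $K\ge K_0(d)$, all these networks lie in both $\mathcal U_{d,K}$ and $\mathcal D_{d,K}$.

In what follows, $\theta$ is uniform on $[0,h]^{k\times k}$ and $E=[k]^2$.

**Proof of the lower bound in Theorem 4.1(a).** Take $f=1$, $\xi=0$, and the least $g$ with $k^2\ge256\epsilon n$. Since $I(\theta;H)\le\epsilon n$, Lemma C.3 gives error at least $ch\asymp(\epsilon n)^{-1/(2d)}$. ∎

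**Proof of the lower bound in Theorem 4.3.**

*Step 1: Parameters.* For a small constant $c_1$, take the largest $f$ with $M^{3+2/d}\le c_1\epsilon n$, and then the largest $g$ with $N\le\epsilon n$. Then $N\ge2^{-q}\epsilon n$, and
$$M^{2+2/d}\le2^{q+1}c_1k,\qquad h\asymp(\epsilon n)^{-\omega}.\tag{9}$$
Changing one vector $Z_i=(Z_{ib})_b$ alters at most $C/\epsilon$ vertices. By group privacy, the output is $(\epsilon_0,\delta_0)$-private with respect to such changes, where
$$\epsilon_0\le C,\qquad \delta_0\le C\delta/\epsilon\le Ck^{-2}.$$
These constants do not depend on $c_1$.

Let the $\xi_{ib}$ be independent with density $\chi(t)\propto(1-t^2)^4$ on $[-1,1]$, and let $H=\mathcal M(G_{\theta,\xi})$. Mutual information is the supremum over finite quantizations. In bounding $I(\theta;H)$, we may therefore assume that $H$ takes finitely many values.

*Step 2: Fisher information.* Fix $\theta$. The scores $s_{ib}=-\chi'(\xi_{ib})/(r\chi(\xi_{ib}))$ are independent and centered, with $\mathbb Es_{ib}^4\le C/r^4$. Write $s_i=(s_{ib})_b$. The functions $p_o(\theta)=\mathbb P(H=o\mid\theta)$ are continuously differentiable, and
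$$F_a(o):=\nabla_{\theta_a}\log p_o(\theta)=\mathbb E\Big[\sum_{i\text{ in group }a}s_i\ \Big|\ H=o\Big].$$
Consequently
$$\mathcal I_a:=\mathbb E\|F_a(H)\|_2^2=\sum_{i\text{ in group }a}\mathbb EX_i,\qquad X_i=\langle F_a(H),s_i\rangle .$$

Let $H'$ be the output after resampling $Z_i$, and put $X_i'=\langle F_a(H'),s_i\rangle$. Then $H'$ has the law of $H$ and is independent of $s_i$. Hence $\mathbb E|X_i'|\le C\sqrt{\mathcal I_a}/r$.

The $L^4$ norm of $\|s_i\|_2$ is at most $C\sqrt k/r$. By Jensen's inequality, that of $\|F_a(H)\|_2$ is at most $CM\sqrt k/r$. Therefore $(\mathbb EX_i^2)^{1/2}\le CMk/r^2$.

Privacy, applied conditionally on both inputs, gives $\mathbb P(X_i>t)\le e^{\epsilon_0}\mathbb P(X_i'>t)+\delta_0$. Integrate over $t\in[0,\tau]$, bound the remaining tail by $\mathbb EX_i^2/\tau$, and optimize $\tau$:
$$\mathbb EX_i\le e^{\epsilon_0}\mathbb E|X_i'|+2\sqrt{\delta_0\,\mathbb EX_i^2}\le C\sqrt{\mathcal I_a}/r+CM/r^2 .$$
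Summing over the $M$ sites and solving the quadratic inequality yields $\mathcal I_a\le CM^2/r^2$.

*Step 3: Mutual information.* The uniform law on $[0,h]^{k\times k}$ is an $h$-Lipschitz image of a standard Gaussian. The Gaussian log-Sobolev inequality thus gives, for nonnegative continuously differentiable $p$ and with $0/0=0$,
$$\mathrm{Ent}(p):=\mathbb E[p\log p]-\mathbb Ep\,\log\mathbb Ep\le h^2\,\mathbb E\big[\|\nabla p\|_2^2/p\big].$$
Together with (9), and for $c_1$ small, this implies
$$I(\theta;H)=\sum_o\mathrm{Ent}(p_o)\le h^2\sum_a\mathbb E\,\mathcal I_a\le\frac{CkM^2h^2}{r^2}=CkM^{2+2/d}\le\frac{k^2}{256}.$$

Lemma C.3 now gives $\mathbb E\,d_{GW}(G_\theta,H)\ge h/512$. Finally, $d_{GW}(G_\theta,G_{\theta,\xi})\le r\le h/1024$ once $\epsilon n$, and hence $M$, is large. The risk is therefore at least $\alpha h/1024\asymp(\epsilon n)^{-\omega}$. ∎

**Proof of Remarks 4.4 and 4.5.** The hard networks are pseudometric spaces. For integer $d$, give a left site $y$ the attribute $y/3$, and a right site $y$ the attribute $(y+2\cdot\mathbf 1)/3$. The weights are then $3$-Lipschitz in each attribute, and the networks remain uniformly $d$-dimensional. The attributes do not depend on $(\theta,\xi)$, so both lower bound proofs apply unchanged.

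For Remark 4.5, take $f=1$ and $\xi=0$. A row of $\theta$ is carried by at most $n/k$ vertices. Under $\epsilon^2$-zero-concentrated privacy, inputs that differ at $j$ vertices have output laws with Kullback-Leibler divergence at most $\epsilon^2j^2$ (Bun and Steinke, 2016). By (8), $I(\theta;H)\le(\epsilon n)^2/k$. Take the least $g$ with $k^3\ge256(\epsilon n)^2$. Lemma C.3 then gives error at least $c(\epsilon n)^{-2/(3d)}$. ∎
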